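# When Does Nonparametric IV Estimate a Causal Effect?

Claude

*Autonomous unpublished manuscript*

### *The Exact Price of a LATE Theorem*

**Abstract.** Recent work gives inference on nonparametric instrumental variable functionals when the structural equation fails. It leaves open whether the estimand then still averages causal effects, as a Wald ratio does by the LATE theorem. We answer this for all estimands at once, with a continuous treatment and any number of monotone instruments. Among estimands guaranteed to lie within the range of the unit-level effects, the least worst-case error under the structural equation equals an explicit $L^1$ distance. When that distance is positive, every method that is correct for ordinary regression data can report a negative effect although every unit responds linearly and positively. With one instrument, the distance vanishes for the average derivative under every design if and only if the first stage is additive. With any number of instruments, the weighted average derivatives for which it vanishes under every design span at most three dimensions.

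## 1 Introduction

Nonparametric instrumental variable (NPIV) analysis (Newey and Powell, 2003) is built on the equation
$$Y=h(X)+\epsilon,\qquad \mathbb E[\epsilon\mid Z]=0, \tag{1}$$
and typically reports a linear summary $\ell(h)$, such as an average derivative. Shen et al. (2026) observe that (1) may have no solution, for instance because effects vary across units. Taking two-stage least squares as their guide, they define a least-squares estimand $\Psi(P)$ that needs no exact solution, and develop debiased inference for it.

Linear IV has a second protection against the failure of its structural equation. With an independent and monotone instrument, a Wald ratio is a convex average of unit-level effects, however heterogeneous they are. This is the local average treatment effect (LATE) theorem (Imbens and Angrist, 1994; Angrist and Imbens, 1995; Angrist et al., 2000). A nonparametric analysis that does without structural equations therefore calls for an estimand with two properties:

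- **Structural accuracy.** When (1) holds, the estimand equals $\ell(h)$, or is close to it.
- **A LATE theorem.** Whether or not (1) holds, the estimand lies between the smallest and the largest unit-level effect.

Least squares can lack the second property in a very regular problem. Let $Z,V$ be independent standard normals and let $X=\rho Z+\sqrt{1-\rho^2}\,V$. Give unit $V$ the response curve
$$Y_V(x)=2x+\rho\sin\big((x-\sqrt{1-\rho^2}\,V)/\rho\big),$$
whose slope is everywhere in $[1,3]$. Take $\ell(h)=\mathbb E[\tfrac12(1+X^2)h'(X)]$, whose weight is positive with mean one. Equation (1) and its dual are solved exactly by
$$h(x)=2x+\rho e^{(1-\rho^2)/(2\rho^2)}\sin(x/\rho),\qquad g(z)=\frac z\rho+\frac{z^3-3z}{2\rho^3}.$$
Hence $\Psi(P)=\mathbb E[g(Z)Y]=2+e^{-1/2}\{1-1/(2\rho^2)\}$. At a first-stage $R^2$ of $0.1$, this is $-0.43$.

We determine when some other estimand would repair this, and at what cost.

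1. **Observational equivalence** (Section 3). Data from a nonlinear regression with independent noise can be reproduced exactly by two types of units, each with a linear response. The lower slope can be just below the smallest Wald ratio.
2. **The exact price** (Section 4). Write $\ell(h)=\int wh'$. The least structural error of any estimand with a LATE theorem is the $L^1$ distance from $w$ to the convex hull of the complier densities. With one instrument we obtain the entire trade-off between the two properties.
3. **Rigidity** (Section 5). We characterize the first stages for which the price is zero under every distribution of the instruments.

The lower bounds allow the estimand to be any function of the observed law. They therefore apply equally to quantile IV, independence-based IV and control functions.

## 2 Setup and Identification

**Notation.** The treatment $X$ takes values in an open interval $I$. The instrument takes values in $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_k$, a product of compact subsets of $\mathbb R$ with at least two points. Instruments may thus be discrete or continuous. We write $z<z'$ if $z\le z'$ coordinatewise and $z\ne z'$. The least and greatest points of $\mathcal Z$ are $z_-$ and $z_+$.

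The *first stage* is the family of laws of $X$ given $Z=z$. It has density $p(x|z)$, distribution function $F(x|z)$, quantile function $Q(u|z)$ and mean $\pi(z)$. The *design* is the law of $Z$, whose support is $\mathcal Z$. For $z<z'$, the *complier density* is
$$c_{zz'}(x)=\frac{F(x|z)-F(x|z')}{\pi(z')-\pi(z)}.$$

**Assumption 1** (Monotone first stage).

(a) $p$ is positive and continuous on $I\times\mathcal Z$, and $\pi$ is finite, continuous and strictly increasing.

(b) For every compact $K\subset I$, we have $\inf_{z<z'}\inf_{x\in K}c_{zz'}(x)>0$.

(c) For every $\eta>0$ there is a compact $K\subset I$ with $\int_Kc_{zz'}\ge1-\eta$ for all $z<z'$.

Given (a), parts (b) and (c) hold for finite $\mathcal Z$ with strictly ordered distribution functions. They also hold for location families on $\mathbb R$ and for the smooth first stages of Section 5.

Each $c_{zz'}$ is a probability density. Coupling the two laws by their quantiles shows that, for every Lipschitz $\phi$,
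$$\int\phi(x)\{p(x|z')-p(x|z)\}\,dx=\{\pi(z')-\pi(z)\}\int c_{zz'}\,\phi'. \tag{2}$$

**Target functional.** Fix a probability density $w$ on $I$, and let $\ell(h)=\int wh'$ for Lipschitz $h$. This covers:

- weighted average derivatives, with $w\propto\xi\,p_X$ for a weight $\xi\ge0$;
- dose contrasts, with $w$ uniform on $[x_0,x_1]$;
- policies that raise the treatment distribution from $F_X$ to $F_{\rm new}$, with $w\propto F_X-F_{\rm new}$.

**Definition 1** (Population). A *population* is a probability space of units $\omega$ with jointly measurable potential treatments $X_\omega(z)$ and integrable potential outcomes $Y_\omega(x)$. We require that $X_\omega(z)$ is nondecreasing in $z$ and has density $p(\cdot|z)$. The population has *effects in* $[\tau_0,\tau_1]$ if all difference quotients of all the curves $Y_\omega$ lie in this interval. It *generates* the law of $(X,Y,Z)$ obtained by drawing $Z$ independently of $\omega$ and setting $X=X_\omega(Z)$ and $Y=Y_\omega(X)$.

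Independence, exclusion and monotonicity thus hold exactly, and only homogeneity is dropped. For $k>1$, coordinatewise monotonicity is a form of the partial monotonicity of Mogstad et al. (2021). Let $\mathcal P$ be the set of laws generated by populations with bounded effects.

For Lipschitz $h$ and $s>0$, the *regression law* $P_{h,s}$ is the law under which $Y=h(X)+s\epsilon$, with $\epsilon$ standard logistic and independent of $(X,Z)$. It belongs to $\mathcal P$: take $X_\omega(z)=Q(U|z)$ with $U$ uniform, and $Y_\omega(x)=h(x)+s\epsilon$.

The following lemma restates the classical LATE theorem.

**Lemma 1** (Wald ratios). *For $P\in\mathcal P$, the function $r(z)=\mathbb E_P[Y\mid Z=z]$ has a unique continuous version. For $z<z'$ let*
$$\beta_{zz'}(P)=\frac{r(z')-r(z)}{\pi(z')-\pi(z)}.$$
*If a population with effects in $[\tau_0,\tau_1]$ generates $P$, then $\beta_{zz'}(P)\in[\tau_0,\tau_1]$. If a Lipschitz $h$ solves (1) under $P$, then $\beta_{zz'}(P)=\int c_{zz'}h'$.*

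*Proof.* Take $r(z)=\mathbb E[Y_\omega(X_\omega(z))]$. By monotonicity, $\mathbb E|X_\omega(z)-X_\omega(z')|\le\pi(z\vee z')-\pi(z\wedge z')$, so $r$ is continuous. It is unique because the design has support $\mathcal Z$. For $z<z'$,
$$r(z')-r(z)=\mathbb E\int_{X_\omega(z)}^{X_\omega(z')}Y_\omega'(x)\,dx,$$
which gives the first claim. The second follows from (2). ∎

**Definition 2** (Structural error and overshoot). An *estimand* is any map $\Phi:\mathcal P\to\mathbb R$.

- Its *structural error* is the supremum of $|\Phi(P)-\ell(h)|$ over all $P\in\mathcal P$ and all solutions $h$ of (1) under $P$ with $\|h'\|_\infty\le1$. It is *exact* if this error is zero.
- It has *overshoot at most $\nu$* if, whenever a population with effects in $[\tau_0,\tau_1]$ generates $P$,
$$\tau_0-\nu(\tau_1-\tau_0)\le\Phi(P)\le\tau_1+\nu(\tau_1-\tau_0).$$
- It is a *LATE estimand* if its overshoot is zero.

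Every convex average of unit-level effects is a LATE estimand. An average whose negative weights total $\nu$ has overshoot at most $\nu$. Estimands may depend on the first stage and the design in any way, and need not be linear or continuous.

## 3 Observational equivalence

Both curvature and heterogeneity make Wald ratios vary with the instrument. One might hope that the joint law of $(X,Y,Z)$ tells them apart. The next theorem shows that it need not.

**Theorem 1** (Two linear types reproduce a nonlinear regression). *Under Assumption 1 there is a constant $C_0$, depending only on the first stage, with the following property. Let $h$ be Lipschitz, with $h'=\tau_0$ outside a compact subset of $I$, and suppose*
$$\tau_0<\inf_{z<z'}\int c_{zz'}h'\le\sup_{z<z'}\int c_{zz'}h'\le\tau_0+\Delta .$$
*Then, for all large $s$, the law $P_{h,s}$ is generated by a population with*
$$Y_\omega(x)=e_\omega+\tau_\omega x,\qquad \tau_\omega\in\{\tau_0,\ \tau_0+C_0\Delta\}.$$
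*The same $C_0$ works when $\mathcal Z$ is replaced by a compact product subset.*

The slope $h'$ may fall far below $\tau_0$ on parts of $I$, yet no unit in the new population has an effect below $\tau_0$. With one instrument, allowing nonlinear responses makes the upper end of the range sharp as well.

**Lemma 2** (Sharp range with one instrument). *Let $k=1$ and let Assumption 1 hold. Let $h$ be Lipschitz, $K\subset I$ a nondegenerate compact interval, and $S$ a compact subinterval of $(\tau_0,\tau_1)$. Suppose that $h'\in S$ outside $K$, and that $\int_Kc_{zz'}h'\big/\int_Kc_{zz'}\in S$ for all $z<z'$. Then, for all large $s$, the law $P_{h,s}$ is generated by a population with effects in $[\tau_0,\tau_1]$.*

Both results are proved in Appendix A.

**Remark 1** (The noise). The proofs use the logistic law only through the bound $|f'|\le f/s$ on the density $f$ of $s\epsilon$. Rescaling $Y$ turns "large $s$" into "fixed noise and a small effect". We make no claim for Gaussian or bounded noise. For an estimand that depends on $Y$ only through $\mathbb E[Y\mid Z]$, such as $\Psi$, the noise law is irrelevant.

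**Remark 2** (Comparison with nonidentification results). Kasy (2011) shows that control functions can fail to exist when first-stage heterogeneity is multidimensional. Hoderlein et al. (2017) prove nonidentification within the triangular random coefficient model. Theorem 1 instead matches a homogeneous nonlinear model with a heterogeneous linear one. It preserves monotonicity and a prescribed first stage, and it controls the resulting slopes.

## 4 The price of a LATE theorem

### 4.1 Matching bounds over all estimands

Let $\mathcal C$ be the closed convex hull of $\{c_{zz'}:z<z'\}$ in $L^1(I)$. For $\nu\ge0$ define
$$d(\nu)=\inf_{c^+,\,c^-\in\mathcal C}\big\|w-(1+\nu)c^++\nu c^-\big\|_1 .$$
In particular, $d(0)$ is the distance from $w$ to $\mathcal C$. The outcome plays no part in this definition.

**Theorem 2** (Exact price). *Let Assumption 1 hold and let $\nu\ge0$.*

*(a) Some estimand with overshoot at most $\nu$ satisfies $|\Phi(P)-\ell(h)|\le d(\nu)\|h'\|_\infty$ whenever a Lipschitz $h$ solves (1) under $P$.*

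*(b) Every estimand with overshoot at most $\nu$ satisfies*
$$\sup_{\|h'\|_\infty\le1,\ s>0}|\Phi(P_{h,s})-\ell(h)|\ \ge\ d(C_0\nu). \tag{3}$$

*(c) If $k=1$, the right side of (3) can be replaced by $d(\nu)$.*

*Consequently, for every $k$, the least structural error of a LATE estimand is exactly $d(0)$. For $k=1$, the least structural error at overshoot $\nu$ is exactly $d(\nu)$.*

*Proof.* (a) Choose finite convex combinations $c_n^\pm$ of complier densities that approach the infimum defining $d(\nu)$. Let $\beta_n^\pm$ be the same combinations of Wald ratios, and set
$$\Phi=\limsup_n\,\{(1+\nu)\beta_n^+-\nu\beta_n^-\}.$$
Both claims follow from Lemma 1.

For the lower bounds, put $\nu'=C_0\nu$ in (b) and $\nu'=\nu$ in (c). We may assume $d:=d(\nu')>0$. The set $(1+\nu')\mathcal C-\nu'\mathcal C$ is convex. By the Hahn–Banach theorem there is a $u$ with $\|u\|_\infty\le1$ and
$$\underline\beta-\nu'(\overline\beta-\underline\beta)-\int wu\ \ge\ d, \tag{4}$$
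where $\underline\beta$ and $\overline\beta$ are the infimum and supremum of $\int c_{zz'}u$ over $z<z'$. In particular $\underline\beta\ge d-1$. Fix $\eta\in(0,d/3)$. Choose a compact interval $K\subset I$ outside which $w$ and every $c_{zz'}$ have mass at most $\eta/2$.

(b) Put $\tau_0=\underline\beta-2\eta$, which lies in $[-1,1]$. Let $h'=u$ on $K$ and $h'=\tau_0$ elsewhere. Replacing $u$ by $h'$ changes its integral against $w$, and against each $c_{zz'}$, by at most $\eta$. Theorem 1 therefore applies with $\Delta=\overline\beta-\underline\beta+3\eta$. For large $s$, the overshoot bound gives $\Phi(P_{h,s})\ge\tau_0-\nu'\Delta$. By (4),
$$\Phi(P_{h,s})-\ell(h)\ge d-(3+3\nu')\eta .$$

(c) Let $h'=u$ on $K$ and $h'=\underline\beta$ elsewhere. Each ratio $\int_Kc_{zz'}u/\int_Kc_{zz'}$ is within $\eta$ of $\int c_{zz'}u$. Lemma 2 therefore applies with $\tau_0=\underline\beta-2\eta$ and $\tau_1=\overline\beta+2\eta$. By the overshoot bound and (4),
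$$\Phi(P_{h,s})-\ell(h)\ge d-(3+4\nu)\eta .$$
In both cases, let $\eta\downarrow0$. ∎

The proof of (b) uses the overshoot bound only for populations with two linear types. Restricting heterogeneity to random slopes therefore does not lower the price $d(0)$.

**Corollary 1** (LATE or sign reversal). *Under Assumption 1, exactly one of the following holds.*

1. *$w\in\mathcal C$, and an exact LATE estimand exists.*
2. *Some regression law $P_{h,s}$ with $\ell(h)<0$ is also generated by a population in which every response is linear and strictly increasing.*

*Proof.* If $w\in\mathcal C$, Theorem 2(a) gives the first statement and excludes the second. Otherwise the proof of (b), with $\nu=0$, gives $\ell(h)\le\tau_0-d+3\eta<\tau_0$. Subtract $tx$ from $h$ and from every response, for some $t\in(\ell(h),\tau_0)$. ∎

**Corollary 2** (Common functionals). *Under Assumption 1, the second alternative holds in each of these cases.*

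*(a) $w$ vanishes on a subinterval of $I$, as it does for dose contrasts and trimmed average derivatives.*

*(b) $\ell$ is the average derivative, $I$ is bounded, $p$ is bounded away from zero, and $|p(x|z')-p(x|z)|\le C\{\pi(z')-\pi(z)\}$ for all $x$ and $z<z'$.*

*Proof.* Elements of $\mathcal C$ are bounded away from zero on compact sets, which gives (a). In (b) they are at most $C(x-\inf I)$, whereas $w=p_X$ is bounded away from zero. ∎

**Remark 3** (Methods covered). The law $P_{h,s}$ satisfies the outcome restrictions of NPIV, quantile IV (Chernozhukov and Hansen, 2005), IV with independent errors (Dunker et al., 2014) and control functions (Imbens and Newey, 2009). Each method returns $\ell(h)$ there whenever its identification conditions hold. Under the second alternative, all of them then return the same wrong sign on the same data. No specification test detects this, because the data satisfy each model exactly.

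**Remark 4** (Comparison with earlier LATE results). Mogstad et al. (2021), Blandhol et al. (2022) and Bhuller and Sigstad (2024) characterize when two-stage least squares has nonnegative weights, with several instruments, covariates and several treatments respectively. A recent preprint (arXiv:2612.25527) extends the ratio formula to nonadditive models as an alternative to NPIV. Those results concern particular estimands, while Theorem 2 optimizes over all of them. Comparing target weights with IV weights is central to Mogstad et al. (2018), and the duality step is standard in optimal recovery (Donoho, 1994). The new ingredient is Section 3, which shows that the rest of the joint law cannot improve the worst case.

### 4.2 The least-squares estimand

Suppose $\mathbb E X^2<\infty$ and $\ell(h)=\mathbb E[a(X)h(X)]$ for Lipschitz $h$, with $a\in L^2(P_X)$. Let $T:L^2(P_X)\to L^2(P_Z)$ be conditional expectation. Suppose the dual equation $T^*g=a$ is solvable, as in Severini and Tripathi (2012), and let $g$ be its minimum-norm solution.

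Since $g$ lies in the closure of the range of $T$, the estimand of Shen et al. (2026) equals $\mathbb E_P[g(Z)Y]$ wherever it is defined. We use this formula to define $\Psi$ on all of $\mathcal P$. It is exact, so it is not a LATE estimand when $w\notin\mathcal C$. With one instrument its overshoot is explicit, in terms of weights of the kind used by Heckman et al. (2006).

**Proposition 1** (Overshoot of least squares). *Let $k=1$ and let Assumption 1 hold. Put $G(t)=\mathbb E[g(Z)\mathbf 1\{\pi(Z)>t\}]$. The smallest valid overshoot bound for $\Psi$ is*
$$\nu_{\rm LS}=\int\max\{-G(t),0\}\,dt .$$

The proof is in Appendix B.

**Remark 5** (Mild violations of homogeneity). Suppose $|Y_\omega'-h'|\le\varepsilon$ for all units, for some Lipschitz $h$. By linearity, Proposition 1 gives
$$|\Psi(P)-\ell(h)|\le(1+2\nu_{\rm LS})\,\varepsilon,$$
and the constant is attained. This quantifies the gradual degradation that Shen et al. ask of their estimand. Deaner (2019) studies the complementary problem of invalid instruments.

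## 5 LATE theorems for every design

The classical LATE theorem does not depend on how the instrument is distributed. We now ask the same of weighted average derivatives.

**Assumption 2** (Smooth first stage). The set $\mathcal Z$ is a box with nonempty interior, $\pi$ is finite, and $F$ is $C^\infty$ on $I\times\mathcal Z$. The functions $p$ and $j_i:=-\partial F/\partial z_i$ are positive. Each map $z\mapsto j_i(\cdot|z)$ is continuous into $L^1(I)$.

In this section a design is any law whose support is a sub-box with nonempty interior. Assumption 1 holds on every such sub-box, as shown in Appendix B.

A *weight* is a nonzero smooth function $\xi\ge0$ such that $z\mapsto\xi\,p(\cdot|z)$ is continuous into $L^1(I)$. Its functional is
$$\ell(h)=\mathbb E[\xi(X)h'(X)]\,/\,\mathbb E[\xi(X)].$$
We call $\xi$ *design-free* if an exact LATE estimand exists under every design. Let $w_z$ and $c_{i,z}$ be $\xi\,p(\cdot|z)$ and $j_i(\cdot|z)$ normalized to integrate to one. Let $\mathcal C_z$ be the convex hull of $c_{1,z},\dots,c_{k,z}$.

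**Theorem 3** (Rigidity). *Let Assumption 2 hold and let $\xi$ be a weight.*

*(a) The supremum of $d(0)$ over designs is $\max_z\operatorname{dist}_{L^1}(w_z,\mathcal C_z)$. Hence $\xi$ is design-free if and only if, for every $z$, there is a $v(z)\in[0,\infty)^k$ with*
$$\xi\big(Q(u|z)\big)=v(z)\cdot\nabla_zQ(u|z)\qquad\text{for all }u\in(0,1). \tag{5}$$

*(b) Suppose that at some $z$, (5) has no solution $v\in\mathbb R^k$. Then there is an $\eta_0>0$ with the following property. For every finite $\nu$, there is a design under which every estimand with overshoot at most $\nu$ has structural error at least $\eta_0$.*

*(c) Let $k=1$. Then $\xi$ is design-free if and only if $\xi>0$ and*
$$\Lambda(X)=\mu(Z)+V,\qquad V\text{ independent of }Z, \tag{6}$$
*for some function $\mu$, where $\Lambda'=1/\xi$. Otherwise (b) applies. In particular, the average derivative is design-free if and only if $X=\mu(Z)+V$ with $V$ independent of $Z$.*

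*(d) For any $k$, the design-free weights span a space of dimension at most $\min\{k,3\}$. Dimension three is attained.*

The proof is in Appendix B. Equation (5) says that some movement of the instruments shifts each treatment quantile exactly as the policy $x\mapsto x+t\xi(x)$ would, to first order in $t$.

One might expect $k$ instruments to support $k$ such policies. However, if two policies can be imitated near a point, so can their commutator. The solutions of (5) therefore form a finite-dimensional Lie algebra of vector fields on the line, and Lie's classical bound applies (see Olver, 1995). We include the short argument for that bound.

**Remark 6** (A first-stage diagnostic). For $k=1$ and the average derivative, the worst-case price in (a) is
$$\max_z\int_0^1\Big|1-\frac{\partial_zQ(u|z)}{\pi'(z)}\Big|\,du .$$
This is the relative dispersion of the first-stage quantile regression slopes.

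When (6) holds, least squares itself has a LATE theorem.

**Corollary 3** (When least squares is a LATE). *Let $k=1$, and assume Assumption 2, (6) and $\mathbb EX^2<\infty$. Let the design have a $C^1$ density that is positive inside its interval, vanishes at the endpoints and has finite Fisher information. Then the dual equation has a unique solution, $\nu_{\rm LS}=0$, and*
$$\Psi(P)=\mathbb E[r'(Z)/\mu'(Z)]\,/\,\mathbb E[\xi(X)].$$

If units also keep their treatment ranks across instrument values, the chain rule turns the numerator into $\mathbb E[\xi(X)Y_\omega'(X)]$. The derivative ratio under a separable first stage was given this interpretation by Schennach et al. (2012). Theorem 3(c) supplies the converse, over all estimands.

The failures in Theorem 3(b) come from narrow designs. Generically, no design avoids failure.

**Proposition 2** (Generic failure under all designs). *Let Assumption 2 hold, and let the weight $\xi$ be positive on a nondegenerate compact interval $K\subset I$. Consider the first stages $F(x|z)+\psi(x)$, where $\psi$ is smooth, supported in $K$, and $|\psi'|<\min_{K\times\mathcal Z}p$. For a residual set of $\psi$ in the $C^\infty$ topology, $d(\nu)>0$ for every design and every $\nu$. For these first stages, no exact estimand has finite overshoot.*

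## 6 Inference on the optimal estimand

The estimands in Theorem 2(a) are built from Wald ratios, so inference needs no range or source condition. We record a simple procedure for $k=1$.

Partition $\mathcal Z$ into ordered cells $B_0<\dots<B_M$ of positive probability. Let $\beta_m$ and $c_m$ be the Wald ratio and complier density that compare $Z\in B_m$ with $Z\in B_{m-1}$. Let $\mathcal S_\nu$ be the set of $\gamma\in\mathbb R^M$ that sum to one and whose negative parts sum to at most $\nu$. Define
$$\Phi_\gamma=\sum_m\gamma_m\beta_m,\qquad d_M(\nu)=\min_{\gamma\in\mathcal S_\nu}\Big\|w-\sum_m\gamma_mc_m\Big\|_1 .$$
Take two independent samples of size $n$. On the first, compute a minimizer $\hat\gamma$ using empirical distribution functions and any $L^1$-consistent estimate of $w$. On the second, compute the sample Wald ratios $\hat\beta$ and their delta-method covariance $\hat\Sigma$.

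**Proposition 3** (Inference). *Let $k=1$ and let Assumption 1 hold. Then $d_M(\nu)\to d(\nu)$ as the largest cell diameter tends to zero. For a fixed partition, $\Phi_{\hat\gamma}$ has overshoot at most $\nu$ in every sample and structural error at most $d_M(\nu)+o_p(1)$. If also $\mathbb E[X^2+Y^2]<\infty$ and the asymptotic covariance of $\hat\beta$ is nonsingular, then*
$$\frac{\sqrt n\,\{\hat\gamma^\top\hat\beta-\Phi_{\hat\gamma}(P)\}}{(\hat\gamma^\top\hat\Sigma\hat\gamma)^{1/2}}\rightsquigarrow N(0,1).$$

*Proof.* The pair $(\beta_m,c_m)$ is an average of $(\beta_{zz'},c_{zz'})$ over $z\in B_{m-1}$ and $z'\in B_m$. By Lemma 1, $\Phi_\gamma$ has overshoot at most $\nu$ and structural error at most $\|w-\sum\gamma_mc_m\|_1$. Also $d_M(\nu)\ge d(\nu)$.

The complier density comparing any two cells is a convex combination of the $c_m$. Since $\|F(\cdot|z)-F(\cdot|z')\|_1=|\pi(z)-\pi(z')|$, these densities approximate each $c_{zz'}$ as the cells shrink. Thus $d_M(\nu)\to d(\nu)$.

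Empirical distribution functions converge in $L^1$, and $\mathcal S_\nu$ is compact, so the first-sample criterion converges uniformly. This gives the error bound. Finally, the delta method gives the normal limit for fixed $\gamma$, uniformly over the compact set $\mathcal S_\nu$, which excludes zero. Condition on the first sample. ∎

The target $\Phi_{\hat\gamma}$ depends on the first sample. With $\nu=0$ it is a convex average of unit-level effects whatever that sample is.

## 7 Conclusions

Linear IV can do without its structural equation because its estimand remains defined and remains an average of causal effects. Shen et al. (2026) carry the first property to NPIV. We have shown that the second carries over exactly when the target's weight lies in the closed convex hull of the complier densities. Otherwise every method must accept a structural error of at least $d(0)$ or give up the LATE guarantee.

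Our results concern one continuous treatment without covariates. For several instruments and $\nu>0$, we have determined the trade-off only up to the constant $C_0$.

## Appendix A. Proofs for observational equivalence

Let $f$ be the density of $s\epsilon$, so that $|f'|\le f/s$. For a pair $z<z'$, write $c=c_{zz'}$. For any quantity $A_z$, write
$$\delta A=\frac{A_{z'}-A_z}{\pi(z')-\pi(z)}.$$
All $o(1)$ terms refer to $s\to\infty$ and are uniform in $x$, $y$, $z$ and $z'$.

### Proof of Theorem 1

We split the conditional density $p(x|z)f(y-h(x))$ into two parts. As $z$ increases, each part will move to the right along its own family of parallel lines.

**Step 1: constants.** Subtracting $\tau_0x$ from $h$ and from all responses, we may assume $\tau_0=0$. Then $h$ is bounded, so
$$f(y-h(x))=(1+o(1))f(y),\qquad f'(y-h(x))=o(1)f(y).$$
Fix a nondegenerate compact interval $K_0\subset I$. Fix a $C^1$ probability density $\chi$ supported in $K_0$, with distribution function $\bar\chi$. Choose $\kappa>0$ such that $p(\cdot|z)\ge4\kappa$ and $c_{zz'}\ge4\kappa$ on $K_0$, for all $z$ and all pairs. With $D=\pi(z_+)-\pi(z_-)$, set
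$$C_0=\frac2\kappa\max\{\|\chi\|_\infty,\ D\|\chi'\|_\infty\},\qquad b=C_0\Delta .$$
These constants also serve for any product subset of $\mathcal Z$. Let $K\subset I$ be a compact interval that contains $K_0$ and outside which $h'=0$.

**Step 2: the outcome distribution.** Let
$$R_z(y)=P_{h,s}(Y>y\mid Z=z)-P_{h,s}(Y>y\mid Z=z_-).$$
By (2),
$$\delta R(y)=\int c\,h'f(y-h)=\Big(\int ch'+o(1)\Big)f(y),\qquad \delta R'(y)=\int c\,h'f'(y-h)=o(1)f(y).$$
By hypothesis, $\int ch'$ is bounded away from zero and is at most $\Delta$. Hence, for large $s$,
$$0\le\delta R\le2\Delta f,\qquad 0\le R_z\le2\Delta Df,\qquad R_z'=o(1)f. \tag{7}$$

**Step 3: the split.** Define
$$q^1_z(x,y)=2\kappa\mathbf 1_{K_0}(x)f(y)-b^{-1}\chi'(x)R_z(y)-\chi(x)R_z'(y),$$
$$q^0_z(x,y)=p(x|z)f(y-h(x))-q^1_z(x,y).$$
Outside $K_0$ we have $q^1_z=0$. By (7), $|b^{-1}\chi'R_z|\le\kappa f$, so on $K_0$
$$(\kappa-o(1))f(y)\le q_z^1(x,y)\le(3\kappa+o(1))f(y).$$
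Since $p\ge4\kappa$ on $K_0$, both parts are nonnegative for large $s$.

For $i\in\{0,1\}$, let
$$H^i_z(x,e)=\int_{t<x}q^i_z(t,\,e+ibt)\,dt .$$
This is the mass of part $i$ to the left of $x$ on the line with intercept $e$ and slope $ib$. We claim that it is nonincreasing in $z$, and that its limit $m_i(e)$ as $x\uparrow\sup I$ does not depend on $z$.

**Step 4: the claim for $i=1$.** The last two terms of $q_z^1$ form a total derivative along the line. Thus
$$H^1_z(x,e)=2\kappa\int_{t<x}\mathbf 1_{K_0}(t)f(e+bt)\,dt-b^{-1}\chi(x)R_z(e+bx).$$
The claim follows because $\delta R\ge0$ and $\chi$ vanishes to the right of $K_0$.

**Step 5: the claim for $i=0$.** Integration by parts gives
$$\int_{t<x}f(y-h(t))p(t|z)\,dt=f(y-h(x))F(x|z)+\int_{t<x}F(t|z)h'(t)f'(y-h(t))\,dt .$$
Since $\delta F=-c$, we obtain
$$-\delta H^0(x,y)=c(x)f(y-h(x))-b^{-1}\chi(x)\,\delta R(y)+\Big[\int_{t<x}c\,h'f'(y-h)-\bar\chi(x)\,\delta R'(y)\Big].$$
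To the left of $K$, both terms in the bracket vanish. To the right of $K$, they cancel. So outside $K$ the expression equals $c(x)f(y-h(x))\ge0$. It tends to zero as $x\uparrow\sup I$, and comparing each $z$ with $z_-$ shows that $m_0$ does not depend on $z$.

On $K$ the bracket is $o(1)f(y)$. By (7), $b^{-1}\chi\,\delta R\le\kappa\mathbf 1_{K_0}f\le cf/4$. Hence, for large $s$,
$$-\delta H^0(x,y)\ge\{c(x)/4-o(1)\}f(y).$$
This is positive by Assumption 1(b), which proves the claim.

**Step 6: the population.** Shears preserve area, so $\int m_0+\int m_1=1$. Draw a type $i$ and an intercept $e$ with joint density $m_i(e)$, and an independent uniform $U$. Set
$$X_\omega(z)=\inf\{x:H_z^i(x,e)\ge U\,m_i(e)\},\qquad Y_\omega(x)=e+ibx .$$
By the claim, $X_\omega$ is nondecreasing in $z$. For each $z$, the pair $(X_\omega(z),Y_\omega(X_\omega(z)))$ has density $q^0_z+q^1_z=p(x|z)f(y-h(x))$. The intercept is integrable because both members of this pair are. ∎

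### Proof of Lemma 2

Order $\mathbb R^2$ by the cone $\Gamma=\{(x,y):\tau_0x\le y\le\tau_1x\}$. We first show that, under $P_{h,s}$, the law of $(X,Y)$ given $Z=z$ is stochastically increasing in this order.

Fix $z<z'$ and let $\theta=\int_Kch'/\int_Kc$. Define
$$B(x)=\int_{K\cap(-\infty,x]}c\,(h'-\theta),\qquad \psi(x,y)=B(x)f(y-h(x)).$$
The function $B$ is Lipschitz, vanishes outside $K$, and satisfies $|B|\le2\|h'\|_\infty$.

Let $\phi$ be smooth and bounded, with bounded derivatives. Below, $f$ and $f'$ are evaluated at $y-h(x)$. By (2),
$$\delta\,\mathbb E[\phi(X,Y)\mid Z=z]=\iint cf\,(\phi_x+h'\phi_y).$$
Integration by parts gives $\iint(\psi_y\phi_x-\psi_x\phi_y)=0$. Adding the two identities,
$$\delta\,\mathbb E[\phi(X,Y)\mid Z=z]=\iint J\cdot\nabla\phi,\qquad J=\big(cf+Bf',\ \ ch'f-B'f+Bh'f'\big).$$
Outside $K$ we have $J=cf\,(1,h')\in\Gamma$. On $K$,
$$J=cf\,(1+\varepsilon,\ \theta+\varepsilon h'),\qquad \varepsilon=\frac{Bf'}{cf}=o(1),$$
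by Assumption 1(b). Since $\theta\in S$, it follows that $J\in\Gamma$ for all large $s$, uniformly over pairs.

If $\phi$ is increasing for $\Gamma$, then $J\cdot\nabla\phi\ge0$. Mollification preserves this monotonicity and the laws have densities. The inequality therefore extends to all bounded measurable increasing $\phi$.

We now use the theorem of Kamae and Krengel (1978): a family of laws on $\mathbb R^2$, indexed by a real parameter and stochastically increasing for the coordinatewise order, is the family of marginals of a process with increasing paths. The map $(x,y)\mapsto(y-\tau_0x,\ \tau_1x-y)$ turns our order into the coordinatewise one, and we extend the family from $\mathcal Z$ to $\mathbb R$ as a step function. We obtain a process $(X_\omega(z),\tilde Y_\omega(z))$ with the required marginals and with all increments in $\Gamma$. In particular, $X_\omega$ is nondecreasing.

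Let $\mathcal D\subset\mathcal Z$ be countable and dense, and contain every point isolated from the right. Redefine the process outside $\mathcal D$ by its right limits along $\mathcal D$. This makes it jointly measurable. The marginals are unchanged because they are weakly continuous in $z$. Finally, set
$$Y_\omega(x)=\inf_{z\in\mathcal D}\Big\{\tilde Y_\omega(z)+\max_{i\in\{0,1\}}\tau_i\big(x-X_\omega(z)\big)\Big\}.$$
At $x=X_\omega(z')$, every term is at least $\tilde Y_\omega(z')$, because increments lie in $\Gamma$. This value is attained or approached as $z\downarrow z'$. Hence $Y_\omega(X_\omega(z'))=\tilde Y_\omega(z')$. Each function in the infimum has slopes in $[\tau_0,\tau_1]$, and so does $Y_\omega$. ∎

## Appendix B. Proofs for Sections 4 and 5

### Proof of Proposition 1

Write $r(z)=\varrho(\pi(z))$, where $\varrho$ is extended affinely across the gaps of $\pi(\mathcal Z)$. If effects lie in $[\tau_0,\tau_1]$, then so does $\varrho'$, by Lemma 1. Since $\mathbb Eg(Z)=\ell(1)=0$, Fubini's theorem gives $\Psi(P)=\int G\varrho'$. Taking $Y=X$ shows that $\int G=1$. The overshoot is therefore at most $\nu_{\rm LS}$.

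For sharpness, let $A=\{G<0\}$. It contains or misses each gap, since $G$ is constant there. Let $x_u(t)$ equal $Q(u|z)$ at $t=\pi(z)$, extended affinely across gaps. This function is continuous and strictly increasing in $t$, and $\int_0^1x_u(t)\,du=t$.

Give unit $u$ the treatments $Q(u|z)$, and let $Y_u(x)$ be the Lebesgue measure of $x_u(A)\cap(-\infty,x]$. Effects lie in $[0,1]$. The Stieltjes measures $dx_u(t)$ average to $dt$, so $\varrho'=\mathbf 1_A$. Hence $\Psi(P)=-\nu_{\rm LS}$. ∎

### Proof of Theorem 3

Integrating $\nabla_zF$ along the segment from $z$ to $z'$ shows two things. First, $\pi$ is $C^1$ with $\partial_i\pi=\int j_i>0$. Second, $c_{zz'}$ is a mixture of the $c_{i,z''}$ over points $z''$ of the segment. The $c_{i,z}$ form a compact subset of $L^1(I)$ and are uniformly bounded away from zero on compact sets. Thus Assumption 1 holds on every sub-box.

Conversely, each $c_{i,z}$ is an $L^1$ limit of complier densities. So, for a given design, $\mathcal C$ is the closed convex hull of the $c_{i,z}$ with $z$ in its box. The density $w$ is a mixture of the $w_z$ over the same box.

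**(a)** Convexity of the distance to $\mathcal C$ gives $d(0)\le\max_z\operatorname{dist}(w_z,\mathcal C_z)$.

Now fix $z$ and $\varepsilon>0$. For a small enough box containing $z$, we have $\|w-w_z\|_1\le\varepsilon$, and every element of $\mathcal C$ is within $\varepsilon$ of $\mathcal C_z$. Then $d(0)\ge\operatorname{dist}(w_z,\mathcal C_z)-2\varepsilon$, which proves the formula.

By Theorem 2, $\xi$ is design-free if and only if each $\xi\,p(\cdot|z)$ is a nonnegative combination of the $j_i(\cdot|z)$. Since $\partial_{z_i}Q=j_i(Q|z)/p(Q|z)$ and $Q(\cdot|z)$ maps onto $I$, this is (5).

**(b)** Let $2\eta_0>0$ be the distance from $w_z$ to the linear span of $\mathcal C_z$. For the small boxes in (a),
$$d(C_0\nu)\ge2\eta_0-(2+2C_0\nu)\varepsilon .$$
The constant $C_0$ does not depend on the box. Take $\varepsilon$ small and apply Theorem 2(b).

**(c)** For $k=1$, any solution of (5) is positive, so failure of (a) is covered by (b). If (5) holds for all $z$, then $\xi>0$ and $v$ is smooth. Equation (5) then reads $\partial_z\Lambda(Q(u|z))=1/v(z)$. Integrating gives (6) with $\mu'=1/v$. Conversely, (6) says that $\Lambda(Q(u|z))-\mu(z)$ does not depend on $z$. Differentiating gives (5) with $v=1/\mu'>0$.

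**(d)** Choose a point that maximizes $\dim\operatorname{span}\{j_i(\cdot|z)\}$ over the interior of $\mathcal Z$. Choose a basis $\{j_i\}_{i\in N}$ at that point, and $|N|$ points $x_l$ for which the matrix $(j_i(x_l|z))$ is invertible. The matrix stays invertible on an open neighbourhood $O$. By maximality, $\{j_i(\cdot|z)\}_{i\in N}$ is a basis of the span throughout $O$.

Let $\mathfrak g$ be the space of smooth functions $\xi$, of any sign, for which (5) has a real solution at every $z\in O$. It contains every design-free weight. Its dimension $n$ is at most $k$, because $\xi\mapsto\xi\,p(\cdot|z)$ is injective.

By inverting the matrix, each $\xi\in\mathfrak g$ determines a smooth vector field $v^\xi=\sum_{i\in N}v_i^\xi\partial_{z_i}$ on $O$ with $v^\xi Q=\xi(Q)$. For $\xi,\zeta\in\mathfrak g$, the chain rule gives
$$[v^\xi,v^\zeta]\,Q=v^\xi\{\zeta(Q)\}-v^\zeta\{\xi(Q)\}=(\xi\zeta'-\zeta\xi')(Q).$$
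So $\mathfrak g$ is closed under the bracket $[\xi,\zeta]=\xi\zeta'-\zeta\xi'$.

Suppose a design-free weight $\xi_0$ exists, since otherwise there is nothing to prove. It is everywhere positive, by (5) and the positivity of the $j_i$. Change the coordinate on $I$ so that the vector field $\xi_0\partial_x$ becomes $\partial_x$. This preserves brackets, and $\mathfrak g$ is then closed under differentiation.

By the Cayley–Hamilton theorem, $\mathfrak g$ is the solution space of a monic linear differential equation of order $n$ with constant coefficients. At a fixed point, its nonzero elements therefore vanish to exactly the orders $0,\dots,n-1$. If $n\ge2$, the bracket of elements of orders $n-2$ and $n-1$ vanishes to order exactly $2n-4$. Hence $2n-4\le n-1$, that is, $n\le3$.

To attain three, let $\zeta_1=1$, $\zeta_2=2+\cos x$ and $\zeta_3=2+\sin x$ on $I=\mathbb R$. Let $\varphi^i_t$ be the flow of $\zeta_i$. With $V$ standard normal, take
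$$X=\varphi^1_{z_1}\circ\varphi^2_{z_2}\circ\varphi^3_{z_3}(V).$$
The space $\mathfrak s=\operatorname{span}\{1,\cos,\sin\}$ is closed under brackets, so it is invariant under push-forward by these flows. Thus $\partial_{z_i}Q=\zeta_i^z(Q)$, where $\zeta^z_i\in\mathfrak s$ is positive, continuous in $z$, and equal to $\zeta_i$ at $z=0$. Assumption 2 holds, with $j_i=\zeta_i^z\,p$.

Let $\mathcal Z$ be a small box around $0$. Every $\xi\in\mathfrak s$ close to $\zeta_1+\zeta_2+\zeta_3$ is a positive combination of $\zeta_1^z,\zeta_2^z,\zeta_3^z$ for all $z\in\mathcal Z$. These weights are design-free and span $\mathfrak s$. ∎

### Proof of Corollary 3

Rescale $\xi$ so that $\mathbb E\xi(X)=1$, and let $v=1/\mu'$. Let $p_Z$ be the design density and put $g=-(vp_Z)'/p_Z$, which is in $L^2(P_Z)$. For Lipschitz $h$, integration by parts and (5) give
$$\mathbb E[g(Z)h(X)]=\mathbb E[v(Z)(Th)'(Z)]=\ell(h).$$
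So $g$ solves the dual equation.

If $T^*g_0=0$, then $\mathbb E[g_0(Z)e^{it\mu(Z)}]\,\mathbb E[e^{itV}]=0$ for all real $t$. The first factor is entire in $t$ and vanishes near zero. Since $\mu$ is injective, $g_0=0$. The dual solution is therefore unique.

Finally, $G(\pi(z))=v(z)p_Z(z)\ge0$, so $\nu_{\rm LS}=0$. Since $r$ is Lipschitz, one more integration by parts gives the formula for $\Psi$. ∎

### Proof of Proposition 2

The perturbation preserves Assumption 2 and leaves every $c_{i,z}$ unchanged. Let $\chi$ be smooth, equal to one on $K$, and compactly supported in $\{\xi>0\}$. Put $u_n(x)=\chi(x)\cos(nx)/\xi(x)$ and
$$\varepsilon_n=e^{-n}+\sup_{i,z}\Big|\int u_nc_{i,z}\Big|+\sup_z\Big|\int u_n\,\xi\,p(\cdot|z)\Big| .$$
By smoothness, $\varepsilon_n$ decays faster than every power of $n$.

Suppose $d(\nu)=0$ for some design and some $\nu$. Then $|\int u_nw|\le(1+2\nu)\varepsilon_n$. Here $w\propto\xi\,(p_X+\psi')$, where $p_X$ is the unperturbed marginal density. So the sequence
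$$L_n(\psi)=\varepsilon_n^{-1}\int\psi'(x)\cos(nx)\,dx$$
is bounded. This conclusion involves neither the design nor $\nu$.

The $L_n$ are continuous linear functionals on the Fréchet space of smooth functions supported in $K$. They are not equicontinuous. Indeed, for a nonzero bump $\chi_1\ge0$ supported in $K$, the function $\psi_n=\chi_1\sin(nx)$ has $C^m$ norm $O(n^m)$, while $L_n(\psi_n)$ is of order $n/\varepsilon_n$.

By the Banach–Steinhaus theorem, $L_n(\psi)$ is unbounded for a residual set of $\psi$. For those $\psi$, we have $d(\nu)>0$ for all designs and all $\nu$. The last assertion follows from Theorem 2(b). ∎
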